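# The $(2^{n+1}-2)$-ray algorithm with a fixed number of consumers: a subexponential bound, and a lower bound for two consumers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many evaluations of aggregate excess demand are needed to compute an equilibrium of a pure exchange economy with $n+1$ commodities and $H$ consumers. Individual excess demands are assumed to be bounded and Lipschitz and to have bounded income effects, all with constant $L$. No substitutability, normality or stability is required. The $(2^{n+1}-2)$-ray algorithm, started in the barycenter with a regularized and randomly perturbed labelling, is shown to find an $\varepsilon$-equilibrium in an expected number of at most $\exp(C2^H\sqrt n\,\log^2(nHL/\varepsilon))$ pivot steps and evaluations. No polynomial bound is possible. Already for two consumers with concave utilities and a unique equilibrium, and for suitable $L$ and $1/\varepsilon$ polynomial in $n$, every randomized method that observes only aggregate excess demand needs $\exp(cn^{1/3})$ evaluations. Within this family of economies, one observation of either consumer's own demand determines the equilibrium.

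Keywords: excess demand, simplicial algorithm, number of consumers, aggregation, complexity

## 1. Introduction

Let $S^n=\{x\in R^{n+1}_+\mid\sum_i x_i=1\}$ be the price simplex and $z$ an aggregate excess demand function. The $(2^{n+1}-2)$-ray algorithm of Doup, van der Laan and Talman (1984) approximates a zero of $z$ by following a path from a starting point $v$. Relative to $v$, prices on this path are highest where relative excess demand is positive and lowest where it is negative. The corresponding adjustment process was studied by van der Laan and Talman (1987) and Herings (1997). Like the tatonnement process, the algorithm observes the market only through $z$.

Convergence leaves open how long the path is. If $z$ is restricted only by a Lipschitz condition, every method needs a number of evaluations exponential in $n$ [Hirsch, Papadimitriou and Vavasis (1989), Papadimitriou and Yannakakis (2010), and for randomized methods Chen and Teng (2007) and Babichenko (2016)]. Such functions are turned into economies by the theorem of Debreu (1974), which uses as many consumers as commodities. The experiments of Doup, van der Laan and Talman, however, have up to fifteen commodities and at most five consumers. This paper asks how much a small number of consumers helps a method which never sees them separately.

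We write $e=(1,\dots,1)^T$, $P^n=\{d\in R^{n+1}\mid e\cdot d=0\}$, and $|\cdot|$ for the Euclidean norm. Consumer $h$ has an endowment $\omega^h\ge0$, with $\sum_h\omega^h=e$, and a continuous utility function $U^h$ on $R^{n+1}_+$ which increases strictly when all its arguments do. At prices $x$ the bundle $\omega^h+z^h(x)$ maximizes $U^h$ on the budget set. So $x\cdot z^h(x)=0$, and $z=\sum_hz^h\ge-e$.

For $n\ge2$ and $L\ge1$, let $\mathcal E(n,H,L)$ be the class of economies with at most $H$ consumers in which each $z^h$ satisfies

$$|z^h(x)|\le L,\qquad |z^h(x)-z^h(y)|\le L|x-y|,\qquad x,y\in S^n,\tag{1.1}$$

and, wherever it is differentiable,

$$d\cdot Dz^h(x)d\le L\,|d|\,|d\cdot z^h(x)|,\qquad d\in P^n.\tag{1.2}$$

By the Slutsky equation, (1.2) holds for a differentiable demand whose derivative with respect to income is bounded by $L$. For $0<\varepsilon\le\frac12$ we call $x$ an *$\varepsilon$-equilibrium* if $z_i(x)\le\varepsilon$ for all $i$. The letters $c$ and $C$ denote positive absolute constants, not always the same.

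Our first result is that on $\mathcal E(n,H,L)$ the algorithm, with the modified labelling of section 3, finds an $\varepsilon$-equilibrium in an expected number of steps and evaluations of at most

$$\exp\big(C\,2^H\sqrt n\,\log^2(nHL/\varepsilon)\big).\tag{1.3}$$

For fixed $H$, with $L$ and $1/\varepsilon$ polynomial in $n$, this is subexponential. Our second result is that for large $n$ every randomized method which observes only $z$ needs

$$\exp(c\,n^{1/3})\tag{1.4}$$

evaluations to find an $n^{-C}$-equilibrium on $\mathcal E(n,2,n^C)$. So polynomial price adjustment is impossible already with two consumers. The difficulty in these examples is caused entirely by aggregation, since one individual observation determines the equilibrium. We do not close the gap between the exponents $1/3$ and $1/2$.

Polynomial algorithms for a fixed number of consumers have been given by Devanur and Kannan (2008), Echenique and Wierman (2012), and Garg, Tao and Végh (2022). For separable piecewise linear utilities, a pivoting algorithm was given by Garg, Mehta, Sohoni and Vazirani (2015). These methods have access to the individual consumers and make assumptions on their utility functions. Attias et al. (2025) bound the length of a randomly perturbed homotopy path for general smooth maps, with a bound exponential in the dimension. We also use a random perturbation and a volume argument. That few consumers restrict the Jacobian of $z$ is classical [Diewert (1977), Geanakoplos and Polemarchakis (1980)].

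The main new ingredient is a global restriction. Revealed preference extracts from any large set of points on the path a sequence whose initial parts are separated from their complements by hyperplanes. We show that such a sequence has subexponential length. Separated sequences go back to James (1972), and the use of Hilbert's inequality for triangular matrices to Kwapień and Pełczyński (1970). The closest results known to us concern the approximate rank of the triangular matrix [Alon, Lee, Shraibman and Vempala (2013)], where the same two exponents appear. There the margin of separation is comparable to the largest entry, whereas here it may be smaller by any power of $n$.

Section 2 bounds the length of separated sequences. Section 3 describes the algorithm and proves (1.3). Section 4 constructs the economies with two consumers and proves (1.4). Their utility functions are given in the appendix.

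## 2. Separated sequences

**Definition 2.1.** A sequence of pairs $(x^i,u^i)$, $i=1,\dots,T$, of vectors in the unit ball of $R^n$ is *$\varepsilon$-separated* if the numbers $M_{ij}=u^i\cdot(x^j-x^i)$ satisfy

$$M_{ij}\ge0\quad\text{for } j>i,\qquad M_{ij}\le-\varepsilon\quad\text{for } j<i.$$

Fix such a sequence. Given $\bar u,\bar x$ in the unit ball and a nonsingular matrix $A$, put $\tilde u^i=A(u^i-\bar u)$ and $\tilde x^i=A^{-T}(x^i-\bar x)$. Then

$$M_{ij}=\tilde u^i\cdot\tilde x^j+u^i\cdot(\bar x-x^i)+\bar u\cdot(x^j-\bar x).\tag{2.1}$$

Each of the last two terms depends on one index only and has modulus at most 2. Sets of indices are called *consecutive blocks* if each lies entirely before the next.

**Lemma 2.2.** Let $i_a$ and $j_a$ lie in the $a$-th of $m$ consecutive blocks, and let $1\le l<m$. Then

$$\sum_{0<|a-b|\le l}\frac{|M_{i_aj_b}|}{|a-b|}\le4\Big(\sum_a|\tilde u^{i_a}|^2\Big)^{1/2}\Big(\sum_b|\tilde x^{j_b}|^2\Big)^{1/2}+8l.$$

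*Proof.* By the sign conditions the left side equals $\sum K_{ab}M_{i_aj_b}$, where $K_{ab}=1/(b-a)$ if $0<|a-b|\le l$ and $K_{ab}=0$ otherwise. The Toeplitz matrix $K$ has norm at most $\sup_\theta|2\sum_{d\le l}\sin(d\theta)/d|<4$. This bounds the contribution of the first term of (2.1).

In a row sum of $K$ the terms $1/d$ and $-1/d$ cancel, except in at most $2d$ rows. So the moduli of the row sums add up to at most $2l$, and the same holds for the columns. Hence each remaining term of (2.1) contributes at most $4l$. □

For positive semidefinite $n\times n$ matrices $P$ and $Q$, let

$$\Phi(P,Q)=\inf_A\tfrac12\big(\operatorname{tr}APA^T+\operatorname{tr}A^{-T}QA^{-1}\big).$$

This function is jointly concave and nondecreasing in $(P,Q)$, and is unchanged when $(P,Q)$ is replaced by $(APA^T,A^{-T}QA^{-1})$. It equals $\operatorname{tr}(P^{1/2}QP^{1/2})^{1/2}$ [see Bhatia, Jain and Lim (2019); the semidefinite case follows by a decreasing limit]. The Cauchy–Schwarz inequality therefore gives

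$$\Phi(P,Q)^2\le n\operatorname{tr}PQ.\tag{2.2}$$

For a probability distribution $\mu$ on the indices, let $\varphi(\mu)=\Phi(\operatorname{Cov}_\mu u,\operatorname{Cov}_\mu x)\le1$. Covariance matrices are concave in $\mu$, so $\varphi$ is concave. Let $\varphi_k$ be the minimum of $\varphi$ over the uniform distributions on sets of $k$ indices.

**Lemma 2.3.** If all atoms of $\mu$ are at most $1/k$, then $\varphi(\mu)\ge\varphi_k$. If $18/\varepsilon\le k\le T$, then $\varphi_k\ge\varepsilon/8$.

*Proof.* Such a $\mu$ is a convex combination of uniform distributions on $k$-sets, which gives the first statement. For the second, apply lemma 2.2 to a $k$-set, with singleton blocks, $l=1$, and $\bar u,\bar x$ the means over the set. Taking the infimum over $A$ gives $(k-1)\varepsilon\le4k\varphi_k+8$. □

We now pass to a set of indices on whose large subsets $\varphi$ cannot drop much. On this set, correlated random choices of $i_a$ and $j_b$ violate lemma 2.2 unless the sequence is short.

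**Theorem 2.4.** For $n\ge2$ and $0<\varepsilon\le\frac12$, every $\varepsilon$-separated sequence in $R^n$ satisfies $\log T\le C\sqrt n\,\log^2(n/\varepsilon)$.

*Proof.* Let $J=\lceil\log_2(8/\varepsilon)\rceil+1$ and let $\ell$ be the largest integer with $2^{4\ell J}\le T$. It suffices to show $\ell\le C\sqrt n\log(n/\varepsilon)$. So we may assume that $2^{\ell/2}\ge800n/\varepsilon$.

*The blocks.* The numbers $\varphi_k$ with $k=2^{4\ell j}$, $j=1,\dots,J$, lie in $[\varepsilon/8,1]$. So one of them is at most twice its predecessor. This gives a $k$ and a set of $2^{4\ell}k\le2^{4\ell J}$ indices whose uniform distribution has $\varphi\le2t$, where $t=\varphi_k\ge\varepsilon/8$.

Let $\bar u,\bar x$ be the means over this set. Choose $A$ such that $|\tilde u^i|^2+|\tilde x^i|^2$ has mean at most $5t$. Then for at least half of the indices the vector

$$w^i=(\tilde u^i,\tilde x^i)/\sqrt{10t}\in R^{2n}$$

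has norm at most one. From these indices form $m=2^{2\ell}$ consecutive blocks, each of size $2^{2\ell-1}k$.

*The random choices.* Let $\beta=\sqrt{\ell/J}/20$. For $G\in R^{2n}$ let $\mu_{a,G}$ be the distribution on block $a$ with weights proportional to $\exp(\beta G\cdot w^i)$.

If $G$ is standard normal, the maximum of $|G\cdot w^i|$ over a block has expectation at most $(2\ln2^{4\ell J})^{1/2}\le3\sqrt{\ell J}$. With probability at least $\frac12$ it is therefore at most $6\sqrt{\ell J}$. In that case all atoms of $\mu_{a,G}$ are at most $e^{0.6\ell}/(2^{2\ell-1}k)\le1/k$.

Let $P_a$ and $Q_a$ be the expectations over $G$ of the covariance matrices of $\tilde u$ and $\tilde x$ under $\mu_{a,G}$. By lemma 2.3 and concavity,

$$\Phi(P_a,Q_a)\ge t/2,\qquad\operatorname{tr}P_a\le10t,\qquad\operatorname{tr}Q_a\le10t.\tag{2.3}$$

Let $G=(G_1,G_2)$ and $G'=(G_1',G_2')$ consist of standard normal vectors in $R^n$. The vectors $G_1$ and $G_2'$ have coordinatewise correlation $\rho\in[-1,1]$, and each of $G_2,G_1'$ is independent of all the others. Given $G$ and $G'$, draw all $i_a$ from $\mu_{a,G}$ and all $j_b$ from $\mu_{b,G'}$ independently. With $l=2^\ell$, put

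$$f(\rho)=\frac1m\sum_{0<|a-b|\le l}\frac{\mathbb E\,M_{i_aj_b}}{|a-b|}.$$

Lemma 2.2 gives $|f(\rho)|\le40t+8l/m\le41t$.

*An upper bound for $f'(0)$.* Let $U_a(G_1)=\mathbb E(\tilde u^{i_a}\mid G_1)$ and $X_b(G_2')=\mathbb E(\tilde x^{j_b}\mid G_2')$. By (2.1), $\mathbb E\,M_{i_aj_b}$ equals $\mathbb E\,U_a\cdot X_b$ plus a term independent of $\rho$.

Expansion in Hermite polynomials writes $\mathbb E\,U_a\cdot X_b$ as a power series in $\rho$. Its $q$-th coefficient is the inner product of the components of degree $q$ of $U_a$ and $X_b$. So the moduli of the coefficients add up to at most $10t$.

By Gaussian integration by parts, the components of degree one are the linear maps $\mathbb E\,DU_a=\beta P_a/\sqrt{10t}$ and $\mathbb E\,DX_b=\beta Q_b/\sqrt{10t}$. Hence

$$f'(0)=\frac{\beta^2}{10tm}\sum_{0<|a-b|\le l}\frac{\operatorname{tr}P_aQ_b}{|a-b|}.\tag{2.4}$$

The moduli of the nonconstant coefficients of $f$ add up to at most $40t\ell$. So its Taylor polynomial of degree $D=\lceil\log_2\ell\rceil$ is bounded by $61t$ on $[-\frac12,\frac12]$. Bernstein's inequality for polynomials gives

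$$f'(0)\le122\,tD.\tag{2.5}$$

*A lower bound for $f'(0)$.* For each integer $q$ with $\ell/2\le q\le\ell$, divide the blocks into successive groups of $2^q$. Apply concavity, (2.3) and (2.2) to the means of the $P_a$ and the $Q_a$ over a group. This gives $\sum\operatorname{tr}P_aQ_b\ge4^qt^2/(4n)$, where $a$ and $b$ range over the group.

The terms with $a=b$ contribute at most $100\cdot2^qt^2$. Since $2^q\ge800n$, those with $a\ne b$ contribute at least $4^qt^2/(8n)$.

All terms in (2.4) are nonnegative. Moreover $1/|a-b|\ge\frac12\sum2^{-q}$, where the sum is over those $q$ for which $a$ and $b$ are in the same group. There are at least $\ell/2$ values of $q$, each with $m2^{-q}$ groups. Therefore

$$f'(0)\ge\frac{\beta^2}{10t}\cdot\frac12\cdot\frac\ell2\cdot\frac{t^2}{8n}=\frac{c\,t\ell^2}{nJ}.$$

With (2.5) we get $\ell^2\le CnJ\log\ell$, and hence $\ell\le C\sqrt n\log(n/\varepsilon)$. □

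## 3. The algorithm and its number of steps

We start the algorithm in the barycenter $v=e/(n+1)$. Let $s\in\{-1,0,1\}^{n+1}$ be a sign vector for which the sets $I^+(s)$ and $I^-(s)$ of positive and negative components are nonempty. Let $I^0(s)$ be the set of zero components, and let $t=|I^0(s)|+1$. Define

$$A(s)=\{x\in S^n\mid x_i=\max_jx_j\text{ on }I^+(s),\ x_i=\min_jx_j\text{ on }I^-(s)\},$$

$$W(s)=\{w\in P^n\mid s_iw_i\ge0\text{ for all }i,\ w_i=0\text{ on }I^0(s)\}.$$

These sets have dimensions $t$ and $n+1-t$. Let $r(x)=\max_ix_i-\min_ix_i$. For $w\in P^n$ we have $w\cdot y\le\frac12r(y)\sum_i|w_i|$, with equality if $y\in A(s)$ and $w\in W(s)$. So

$$w\cdot(y-x)\le0\quad\text{if }x\in A(s),\ w\in W(s),\ r(y)\le r(x).\tag{3.1}$$

The V-triangulation with grid size $m^{-1}$ divides $A(s)$ into a collection $G(s)$ of $t$-simplices. For an ordering $k_1,\dots,k_{t-1}$ of $I^0(s)$, let $p_j$ be the barycenter of the face of $S^n$ with index set $K_j=I^+(s)\cup\{k_1,\dots,k_j\}$. Put $q_0=p_0-v$ and $q_j=p_j-p_{j-1}$. In each simplex of $G(s)$, the differences of successive vertices are the vectors $q_j/m$ of one such ordering, taken in some order.

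**Lemma 3.1.** We have $|q_j|\le1$, and $d=\sum_ja_jq_j$ implies $|a_j|\le2(n+1)^2|d|$. Every simplex of $G(s)$ has diameter at most $n/m$ and heights at least $1/(4(n+1)^2m)$.

*Proof.* The barycenters of faces with index sets $K\subset K'$ have squared distance $1/|K|-1/|K'|\le1$. Choose $k_0\in I^+(s)$ and $k_t\in I^-(s)$, and let $a_t=0$. Then $d_{k_j}-d_{k_{j+1}}=(a_j-a_{j+1})/|K_j|$, which bounds the $a_j$. The linear part of a barycentric coordinate is $m$ times a difference of two of $a_0,\dots,a_t$, which bounds the heights. □

Let the vertices be labelled by vectors $g(y)\in P^n$, with piecewise linear extension $\bar g$. We use the following result of Doup, van der Laan and Talman (1984, section 3). Under their nondegeneracy assumption, the algorithm traces from $v$, without repetition, a path of points $x$ with

$$x\in A(s),\qquad\bar g(x)\in W(s)\tag{3.2}$$

for varying $s$. Each pivot step traverses a segment of such points in one simplex of $G(s)$. Unless the path reaches the boundary of $S^n$, it ends in a zero of $\bar g$.

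Nondegeneracy means that at a point of (3.2) with $\bar g(x)\ne0$, at most one of the barycentric coordinates of $x$ and the components $\bar g_i(x)$, $i\notin I^0(s)$, vanishes.

We now define the labelling for an economy in $\mathcal E(n,H,L)$. Put $\Lambda=nHL/\varepsilon$ and

$$\delta=\frac{\varepsilon}{4(n+1)},\quad\rho=\frac{\delta}{2(n+1)},\quad B=HL^2+\frac{4(n+1)}{\rho^2},\quad\eta=\frac\delta{16B},\quad\gamma=\frac{\delta\eta}8,\quad\alpha=\frac\gamma{2B}.$$

All these numbers and their inverses are at most $\Lambda^C$. The integer $m$, and after it the integer $M$, are sufficiently high fixed powers of $\lceil\Lambda\rceil$.

Let $b(x)=\delta(1/x_1,\dots,1/x_{n+1})^T$ and $f=z+b$. On $\Omega=\{x\in S^n\mid x\ge\frac12\rho e\}$, the norm and the Lipschitz constant of $f$ are at most $B$. Also $x\cdot f(x)=\varepsilon/4$.

Draw $a^1,\dots,a^M$ uniformly from the ball of radius $\alpha$ in $P^n$, and $\xi$ uniformly from the ball of radius $\gamma$ in $P^n$, all independently. With $\Pi$ the orthogonal projection on $P^n$, the label of a vertex $y\in\Omega$ is

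$$g(y)=\Pi\Big(\frac1M\sum_{j=1}^Mz(y+a^j)+b(y)\Big)+\xi.\tag{3.3}$$

The original labelling is $\Pi z(y)$. On every simplex contained in $\Omega$,

$$|\bar g(x)-\Pi f(x)|\le\gamma+B\alpha+Bn/m\le2\gamma.\tag{3.4}$$

For $\sigma\in G(s)$ we call the $(n+1)$-dimensional polyhedron $\sigma\times W(s)$ a *cell*. Let $\bar g_0=\bar g-\xi$. If nondegeneracy fails, then $\xi=w-\bar g_0(x)$ for some $(x,w)$ in a face of a cell, where the face has dimension at most $n-1$. This has probability zero.

**Lemma 3.2.** With probability one the path stays in $\{x\ge\rho e\}$, uses only labels in $\Omega$, and ends in an $\varepsilon$-equilibrium.

*Proof.* Let $x$ satisfy (3.2) in a simplex contained in $\Omega$. From (3.1) with $y=v$ and (3.4) we get $v\cdot f(x)\le\varepsilon/4+2\gamma\le1$. Since $z\ge-e$, it follows that $v\cdot b(x)\le2$, so $x\ge\rho e$. Every simplex containing such a point lies in $\Omega$. The first two statements follow by induction on the steps.

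At the endpoint $|\Pi f(x)|\le2\gamma$. Hence $z_i(x)\le f_i(x)\le x\cdot f(x)+3\gamma\le\varepsilon$ for all $i$. □

Let $X$ be the set of points $x\ge\rho e$ for which there are $s$ and $w\in W(s)$ with $x\in A(s)$ and $|w-\Pi f(x)|\le2\gamma$. This set contains the path and does not depend on the random choices.

**Lemma 3.3.** The set $X$ is covered by at most $\exp(C2^H\sqrt n\log^2\Lambda)$ balls of radius $\eta$ with centers in $X$.

*Proof.* Let $V^h(x)=U^h(\omega^h+z^h(x))$. If $y\cdot z^h(x)<0$, a bundle strictly larger than $\omega^h+z^h(x)$ is affordable at $y$. Therefore

$$V^h(y)\le V^h(x)\quad\text{implies}\quad z^h(x)\cdot(y-x)\ge0.\tag{3.5}$$

For each $x\in X$ choose a corresponding $w$, and put $z^0(x)=-w$ and $V^0=r$. By (3.1), (3.5) also holds for $h=0$.

Take a maximal set of points of $X$ at mutual distances at least $\eta$, and let $T_0$ be its size. The balls around these points cover $X$. Order the points so that $\sum_k\ln x_k$ is nonincreasing.

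By the Erdős–Szekeres theorem, a real sequence of length $k$ has a monotone subsequence of length at least $\sqrt k$. Applying this $H+1$ times gives $x^1,\dots,x^T$, with $\log T\ge2^{-H-1}\log T_0$, along which every $V^h$ is monotone. Let $\mathcal D$ be the set of those $h\ge0$ for which $V^h$ is nonincreasing, and put

$$u^i=\Pi\sum_{h\in\mathcal D}z^h(x^i).$$

For $j>i$, (3.5) gives $u^i\cdot(x^j-x^i)\ge0$.

Now let $j<i$ and $d=x^j-x^i$. By (3.5), $z^h(x^i)\cdot d\ge0$ for $h\notin\mathcal D$. The Hessian of $\sum_k\ln x_k$ is at most $-I$, so the chosen order gives $b(x^i)\cdot d\ge\frac12\delta|d|^2$. By the definition of $X$,

$$\Big(\sum_{h\ge0}z^h(x^i)+b(x^i)\Big)\cdot d\le2\gamma|d|.$$

Hence $u^i\cdot d\le2\gamma|d|-\frac12\delta|d|^2\le-\delta\eta^2/4$.

Since $|u^i|\le3B$, the pairs $(x^i-v,\,u^i/(3B))$ form a $\delta\eta^2/(12B)$-separated sequence in $P^n$. Theorem 2.4 completes the proof. □

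Each of these balls still contains exponentially many simplices. It remains to show that the path visits few of them.

Let $\hat z(y)=\mathbb E\,z(y+a^1)$. We call the sample $a^1,\dots,a^M$ *accurate* if the average in (3.3) is within $m^{-2}$ of $\hat z(y)$ at every vertex in $\Omega$. The total number of simplices and their faces is at most $\exp(\Lambda^C)$. By Hoeffding's inequality, $M$ can be chosen so that the probability of an inaccurate sample, multiplied by the largest possible number of steps, is at most one.

We now fix an accurate sample and a center $x^0\in X$. Let $U=\{x\in S^n\mid|x-x^0|\le2\eta\}$ and $B'=B^2/\delta$. Let $V$ be the orthogonal projection on the span of the vectors $\Pi z^h(x^0)$, $h\ge1$. Its rank is at most $H$.

**Lemma 3.4.** Let $J$ be the linear part of $\bar g$ on a simplex which meets $U$. Then $\|J\|\le2B$, and for all $d$ parallel to the simplex

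$$d\cdot(B'V-J)d\ge\tfrac14\delta|d|^2.$$

*Proof.* By (1.1) and (1.2), for almost all $y$ within $4\eta$ of $x^0$,

$$d\cdot Dz(y)d\le B|d|\,(|Vd|+4\eta|d|)\le\tfrac12\delta|d|^2+B'|Vd|^2.$$

By averaging, the same holds for $D\hat z(y)$ within $3\eta$ of $x^0$. Furthermore $Db\le-\delta I$.

The matrix $D\hat z$ is the mean of the bounded function $Dz$ over a ball of radius $\alpha$. So $D(\hat z+b)$ has Lipschitz constant at most $\Lambda^C$ on $\Omega$, where $C$ does not depend on $m$. For a vertex $y$ of the simplex, accuracy then gives

$$|Jq_j-\Pi D(\hat z+b)(y)q_j|\le(n\Lambda^C+2)/m.$$

By lemma 3.1, for $m$ large enough the two linear maps differ by at most $\delta/4$ in norm on the directions of the simplex. Both statements follow. □

Let $\tau$ be a facet of $\sigma\in G(s)$. We say that the triple $(s,\sigma,\tau)$ is *crossed* if $\tau$ contains a point $x\ge\rho e$ with $\bar g(x)\in W(s)$.

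**Lemma 3.5.** The expected number, over $\xi$, of crossed triples with $\sigma\subset U$ is at most $\Lambda^{CH}$.

*Proof.* On the cells with $\sigma\subset U$ define

$$\Psi(x,w)=\big(w-\bar g_0(x)+B'V(x-x^0),\ r(x)\big)\in P^n\times[0,1].$$

This map is injective. Indeed, if $r(x)=r(x')$, then $(w-w')\cdot(x-x')\ge0$ by (3.1). Integrating lemma 3.4 along segments shows that $B'V-\bar g_0$ is strictly monotone on $U$. So equal images imply $x=x'$, and then $w=w'$. Distinct cells meet in sets of lower dimension, so their images overlap in sets of measure zero.

Fix a triple. Let $j_\sigma$ be the absolute Jacobian of $\Psi$ on $\sigma\times W(s)$. Let $j_\tau$ be that of $(x,w)\mapsto w-\bar g_0(x)$ on $\tau\times W(s)$. We first compare these two numbers.

Let $T_\sigma$ and $T_\tau$ be the spaces of directions of $\sigma$ and $\tau$. The orthogonal complement $T_0$ of $W(s)$ in $P^n$ consists of the vectors which are constant on $I^+(s)\cup I^-(s)$. It is also the hyperplane of $T_\sigma$ on which the linear part of $r$ vanishes. With $\pi$ the projection on $T_0$, block triangularity gives

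$$j_\tau=|\det(\pi J:T_\tau\to T_0)|,\qquad j_\sigma=|\det N|\,|\nabla r|,$$

where $N=\pi(B'V-J)$ acts on $T_0$. The gradient of $r$ along $T_\sigma$ has norm at least $(n+1)^{-1/2}$.

By lemma 3.4, $\|N^{-1}\|\le4/\delta$. Let $O:T_0\to T_\tau$ be an isometry which fixes $T_0\cap T_\tau$. Then $-\pi JO-N$ has rank at most $H+1$ and norm at most $4B+B'$. It follows that

$$j_\tau\le\Lambda^{CH}j_\sigma.\tag{3.6}$$

Let $E=\{(x,w)\in\tau\times W(s)\mid|w-\bar g_0(x)|\le\gamma\}$, and let $\beta$ be the volume of a ball of radius $\gamma$ in $P^n$. The triple is crossed with probability at most $j_\tau\operatorname{vol}_n(E)/\beta$.

Let $y$ be the vertex opposite $\tau$, and let

$$E'=\{((1-\lambda)x+\lambda y,\,w)\mid(x,w)\in E,\ 0\le\lambda\le1\}.$$

By lemma 3.1, $\operatorname{vol}_n(E)\le4(n+1)^3m\operatorname{vol}_{n+1}(E')$. With (3.6), the probability of crossing is at most

$$\Lambda^{CH}\operatorname{vol}_{n+1}(\Psi(E'))/\beta.\tag{3.7}$$

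Finally, divide the simplices into at most $\Lambda^{CH}$ classes such that on all simplices of one class $B'V(x-x^0)$ is within $\gamma/n$ of one fixed vector. This is possible because $V$ has rank at most $H$ and $m$ is large.

On $E'$ we have $|w-\bar g_0(x)|\le\gamma+2Bn/m\le\gamma(1+1/n)$. So within one class all sets $\Psi(E')$ lie in the product of $[0,1]$ with one ball of radius $\gamma(1+2/n)$. This product has volume less than $8\beta$. Almost every point of it is covered at most $n+1$ times, once for each facet of a single simplex. Summing (3.7) over the triples and the classes proves the lemma. □

**Theorem 3.6.** For every economy in $\mathcal E(n,H,L)$ and $0<\varepsilon\le\frac12$, the $(2^{n+1}-2)$-ray algorithm, started in the barycenter with the labelling (3.3), finds an $\varepsilon$-equilibrium with probability one. The expected number of pivot steps and of evaluations of $z$ is at most $\exp(C2^H\sqrt n\log^2(nHL/\varepsilon))$.

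*Proof.* The first statement is lemma 3.2. Every step begins in $v$, or at a point where a barycentric coordinate vanishes, or at a point where a further component of $\bar g$ vanishes. In the last case the current simplex is a facet of a simplex belonging to the new sign vector. So every step begins in a crossed triple, and different steps give different triples.

The simplex of a crossed triple contains a point of $X$. It therefore lies in the set $U$ of one of the centers of lemma 3.3. Multiplying the bounds of lemmas 3.3 and 3.5 gives the result for accurate samples. Inaccurate samples add at most one to the expectation. Each label costs $M\le\Lambda^C$ evaluations. □

The proof uses (1.1) and (1.2) only at prices $x\ge\frac14\rho e$, and $\rho$ does not depend on $L$. So it also covers demands which are unbounded near the boundary, such as CES demands, with $L$ taken on this smaller set.

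## 4. Economies with two consumers

We construct two consumers whose net trades can cancel only near a very long curve. A chain of secret vectors is placed along the curve. Each consumer's demand reveals these vectors, but they cancel exactly in the sum unless the price vector already points at the right one. The use of a hidden path which has to be followed goes back to Hirsch, Papadimitriou and Vavasis (1989); see also Hubáček and Yogev (2017).

In this section $n$ is large, estimates $o(\cdot)$ are uniform, and *polynomial* means at most $n^C$. Let $D=\lfloor n/4\rfloor$ and $T=2^{\lfloor cn^{1/3}\rfloor}$, with $c$ small. Write $P^n$ as an orthogonal sum $\mathbb C^D\oplus Y_0\oplus Y_1$ of real spaces, where $Y_0$ and $Y_1$ have dimension at least $D$.

**Lemma 4.1.** There are $\alpha_1,\dots,\alpha_D\in(0,1]$ and $1\le\lambda=O(n^{1/3})$ such that $\psi(s)=\lambda D^{-1}\sum_j\sin(\alpha_js)$ satisfies $1\le\psi'(s)\le3$ for $|s|\le1$ and $\psi(s)\ge1$ for $1\le s\le2T$.

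*Proof.* Let $\alpha_0=1/(100T)$ and $\lambda=2\ln(1/\alpha_0)$. Draw the $\alpha_j$ independently with density $2/(\lambda\alpha)$ on $[\alpha_0,1]$. In the stated ranges,

$$\mathbb E\,\psi(s)=2\int_{\alpha_0s}^s\frac{\sin u}u\,du\ge1.8,\qquad\mathbb E\,\psi'(s)=2\int_{\alpha_0}^1\cos(\alpha s)\,d\alpha\in[1.6,2].$$

By Hoeffding's inequality, a deviation above $\frac14$ at a given $s$ has probability at most $2\exp(-D/(32\lambda^2))$. Both $\psi$ and $\psi'$ are $\lambda$-Lipschitz, so it suffices to control them on grids of spacing at most $1/(4\lambda)$. These grids have $O(\lambda T)$ points, and the union bound succeeds when $c$ is small. □

Let $\Gamma(s)=D^{-1/2}(e^{\mathrm i\alpha_js})_j\in\mathbb C^D$ and $N(s)=\lambda\mathrm i\,\Gamma(s)$. Then

$$|\Gamma|=1,\quad|\Gamma'|\le1,\quad|N|=\lambda,\quad|N'|\le\lambda,\quad N(s)\cdot\Gamma(t)=\psi(t-s).$$

We represent a price vector $x$ by $X=n^3(x-v)$, and denote by $y$ the component of $X$ in $Y=Y_0\oplus Y_1$. The set $\Sigma$ of these points $X$ contains the ball of radius $n^3/(n+1)$ and is contained in the ball of radius $n^3$.

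Fix a smooth odd function $\tau$ with $\min(s,1)\le\tau(s)\le1$ for $s\ge0$. Fix a smooth $\zeta\ge0$ with $\zeta(s)=0$ for $s\le2$ and $\zeta(s)=s-3$ for $s\ge4$. With $K=n^4$ and $\kappa=n^3$, define

$$a_1(X,s)=9\ln n-K\tau(T-s)N(s)\cdot X+\tfrac12\kappa|X-\Gamma(s)|^2-K^2\zeta(-s),$$

$$a_2(X,s)=9\ln n+K\tau(s)N(s)\cdot X+\tfrac12\kappa|X-\Gamma(s)|^2-K^2\zeta(s-T),$$

$$\Phi_1(X,t)=\ln\int_{-\infty}^te^{a_1(X,s)}ds,\qquad\Phi_2(X,t)=\ln\int_t^\infty e^{a_2(X,s)}ds.$$

The Hessian of $\Phi_h$ in $X$ is $\kappa I$ plus a covariance matrix of $\nabla_Xa_h$. Moreover $|\partial_t\Phi_h|=e^{a_h-\Phi_h}\le\sup|\partial_sa_h|$, as follows by integrating $\partial_se^{a_h}$. Hence all first and second derivatives of $\Phi_h$ are polynomial on $\Sigma\times R$.

Let $t_h(X)$ be the unique solution of $\Phi_h(X,t)=0$. It is smooth in $X$. The intervals $[T-n^{-8},T]$ and $[0,n^{-8}]$ contribute more than one to the respective integrals, so $t_1<T$ and $t_2>0$. Put

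$$\nu_h(X)=-\nabla_X\Phi_h(X,t_h(X)),\qquad E_h(X)=e^{a_h(X,t_h(X))}.$$

The vector $\nu_h$ is the mean of $-\nabla_Xa_h$ under the probability density $e^{a_h}$ on the range of integration. So its $Y$-component is $-\kappa y$, and

$$|\nu_h(X)+\kappa X|\le K\lambda+\kappa.\tag{4.1}$$

**Lemma 4.2.** (a) For $X\in\Sigma$, $t=\max(t_1(X),0)$ and $h=1,2$,

$$\nu_h(X)\cdot(\Gamma(t)-X)\ge\tfrac12\kappa|X-\Gamma(t)|^2-10\ln n.$$

(b) Let $|X-\Gamma(t)|\le3/n$. If $0\le t\le T-2$, then

$$t_1(X)=t+o(1),\qquad\nu_1(X)=KN(t)+o(K\lambda),\qquad0.8K\le E_1(X)\le3.2K.$$

If $2\le t\le T$, the same holds for $t_2$, $-\nu_2$ and $E_2$.

*Proof.* (a) By strong convexity it suffices to show that $\Phi_h(\Gamma(t),t_h(X))\le10\ln n$.

For $-4\le s\le t$, both $\tau(T-s)$ and $\psi(t-s)$ are at least $\min(t-s,1)$, while $|\Gamma(t)-\Gamma(s)|\le2\min(t-s,1)$. So

$$a_1(\Gamma(t),s)\le9\ln n-(K-2\kappa)\min(t-s,1)^2.$$

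The range $s\le-4$ contributes $o(1)$ because of $\zeta$. Since $\ln T=o(K)$, the integral over $s\le t$ is at most $n^9+o(1)$. This settles $h=1$. The same bound holds for the integral of $e^{a_2(\Gamma(t),s)}$ over $s\ge t$.

It remains to consider the case $t_2(X)<t$, in which $t=t_1(X)$. For each $s\in[t_2,t_1]\subset[0,T]$, at least one of $a_1(X,s)$ and $a_2(X,s)$ is at least $9\ln n$. The two integrals over this interval are each at most one, so its length is at most $2n^{-9}$. At the point $\Gamma(t)$ this interval contributes at most 3.

(b) For $|s-t|\le1$,

$$\partial_sa_1(X,s)=K\psi'(t-s)+o(K)\in[0.9K,3.1K],\tag{4.2}$$

and $a_1(X,t)=o(K)$. For $-4\le s\le t-1$ we have $a_1\le-K/2$, so the integral over $s\le t-1$ is at most $e^{-K/3}$.

It follows that $t_1=t+o(1)$, and that all but $o(1)$ of the probability lies within $o(1)$ of $t$. This gives the estimate for $\nu_1$. The estimate for $E_1$ follows from (4.2) and

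$$E_1=e^{a_1(X,t-1)}+\int_{t-1}^{t_1}e^{a_1}\,\partial_sa_1\,ds.$$

The case $h=2$ is symmetric. □

We now insert the secret vectors. Let the *keys* $k_j$, $j=0,\dots,T$, be unit vectors with $k_j\in Y_{j\bmod2}$. Fix a smooth $\sigma$ which is 0 on $(-\infty,0]$ and 1 on $[1,\infty)$, with $\sigma'>0$ in between. Fix a smooth $\phi\ge0$ supported in $[-\frac34,\frac34]$ whose integer translates add up to one. With $\varrho=n|X-\Gamma(t_1(X))|$, define

$$\chi_1=\sigma(3-\varrho)\,\sigma(t_1-2)\,\sigma(T-2-t_1),\qquad\chi_2=\sigma(2-\varrho)\,\sigma(t_1-3)\,\sigma(T-3-t_1),$$

$$G=\chi_2\sum_j\phi(t_1-j)\,k_j,\qquad u=\eta\,G\cdot y.$$

Observe that $\chi_1=1$ on the support of $\chi_2$. Lemma 4.2(b) applies on the support of $\chi_1$. There, implicit differentiation shows that $t_1$ and $t_2$ have polynomial first and second derivatives. So the same holds everywhere for $\chi_1$, $\chi_2$ and $G$.

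The two consumers are derived from

$$\Psi_1(X,t)=\Phi_1(X,t-16u(X)),\qquad\Psi_2(X,t)=\Phi_2(X,-t-u(X)).$$

Both functions increase in $t$. They vanish at $f_1=t_1+16u$ and $f_2=-t_2-u$ respectively. At these values, $\partial_t\Psi_h=E_h$ and $-\nabla_X\Psi_h=\tilde\nu_h$, where

$$\tilde\nu_1=\nu_1+16E_1\nabla u,\qquad\tilde\nu_2=\nu_2-E_2\nabla u.$$

We take $\eta$ to be a sufficiently high fixed power of $1/n$. Then the Hessian of $\Psi_h$ in $X$ is at least $\frac12\kappa I$, and

$$|\tilde\nu_h-\nu_h|\le1,\qquad u=o(1),\qquad30K\eta\|DG\|\le1.$$

Since $\nabla f_h=\tilde\nu_h/E_h$, differentiation gives

$$D\tilde\nu_h=-\nabla_X^2\Psi_h-m_h\tilde\nu_h^T,\qquad m_h=\nabla_X\ln\partial_t\Psi_h.\tag{4.3}$$

The vector $m_h$ is polynomial even where $E_h$ is very small, because $\ln|\partial_t\Phi_h|=a_h-\Phi_h$.

It remains to fix the relative size of the two trades. Let

$$w_0=\chi_1\frac{E_2}{16E_1+E_2}+\frac{1-\chi_1}5\in\Big[\frac1{65},\frac15\Big].$$

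Let $\sigma_0$ be a smooth function with values in $[0,1]$ and polynomial gradient, equal to 1 within distance $1/n$ of $\Gamma([0,5])$ and to 0 beyond distance $2/n$. By lemma 4.2(b) it vanishes when $t_1\ge6$. With $\eta'$ a further small power of $1/n$, to be chosen in lemma 4.4, put

$$\sigma_1=\sigma\Big(\frac{G\cdot y-|y|/2}\eta-1\Big),\qquad\sigma_2=\sigma\Big(\frac{T-6-f_1}{\eta'}\Big),$$

$$w=w_0+(\tfrac34-w_0)\big(\sigma_0+(1-\sigma_0)\sigma_1\sigma_2\big).$$

The function $\sigma_1$ vanishes near $y=0$ and outside the support of $\chi_2$. So $w$ is smooth and has polynomial gradient. Let $F_1=w\tilde\nu_1$, $F_2=(1-w)\tilde\nu_2$, and

$$F=F_1+F_2=w\nu_1+(1-w)\nu_2+\theta\,\nabla u,\qquad\theta=16wE_1-(1-w)E_2.\tag{4.4}$$

By the choice of $w_0$, the term $\theta\nabla u$ vanishes wherever $w=w_0$.

Finally, let $\omega^1=\omega^2=e/2$ and

$$z^h(x)=\eta''\big(F_h(X)-(x\cdot F_h(X))\,e\big),$$

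where $\eta''$ is a power of $1/n$ so small that $|z^h|\le\frac12$. Then $\Pi z=\eta''F$.

**Lemma 4.3.** For every choice of the keys, $z^1$ and $z^2$ are the excess demands of an economy in $\mathcal E(n,2,n^C)$ with concave utilities. Moreover $z_i(x)>0$ when $x_i=0$.

*Proof.* The utilities are supplied by lemma A.1. Conditions (1.1) and (1.2) follow from (4.3), the convexity of $\Psi_h$, and the polynomial bounds on $\nabla\ln w$ and $\nabla\ln(1-w)$.

By (4.1), $F=-\kappa X+O(K\lambda)$. If $x_i=0$, this gives $z_i(x)/\eta''=\kappa n^3|x|^2+O(K\lambda)$, which is positive since $|x|^2\ge1/(n+1)$. □

We say that $X$ *points at* the key $k_j$ if $k_j\cdot y>|y|/2$. Let $\varepsilon=\eta\eta''n^{-3}$.

**Lemma 4.4.** Every $\varepsilon$-equilibrium points at a key $k_j$ with $j\ge T-8$. For $\eta'$ small enough there is exactly one equilibrium, and it depends only on $k_{T-6}$.

*Proof.* At an $\varepsilon$-equilibrium, $(X'-X)\cdot F(X)\le\eta$ for all $X'\in\Sigma$. Take $X'=\Gamma(t)$ with $t=\max(t_1,0)$, and write $\Delta=|X-\Gamma(t)|$. Lemma 4.2(a) gives $\frac12\kappa\Delta^2\le10\ln n+\Delta+\eta$, so $\Delta\le1/(2n)$. In particular $\Sigma$ contains the unit ball around $X$, and therefore $|F(X)|\le\eta$.

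By (4.1), $|\nu_h|\le(1+o(1))K\lambda$. If $t\le5$, then $w=\frac34$. If $t\ge T-5$, then $w\le\frac15$. In either case lemma 4.2(b) gives $|F|\ge(\frac12-o(1))K\lambda$, which is impossible.

So $5<t=t_1<T-5$ and $\chi_2=1$. Now lemma 4.2(b) gives $w=\frac12+o(1)$, and hence $K\le\theta\le30K$. The $Y$-component of (4.4) yields

$$|\kappa y-\theta\eta G|\le\eta+|y|,\qquad\text{so that}\qquad y=\frac{\theta\eta}\kappa\,(G+o(1)).$$

The vector $G$ is a convex combination of two orthogonal keys, so $2^{-1/2}\le|G|\le1$. It follows that $G\cdot y-|y|/2\ge n\eta/10$.

Therefore $\sigma_1=1$ near $X$, and $X$ points at a key $k_j$ with $|j-t|<1$. Since $w\ne\frac34$, we have $\sigma_2<1$. This gives $t>T-7$, which proves the first statement. Also $\sigma_0=0$ near $X$, and $w=\frac12+o(1)$ forces $\frac14\le\sigma_2\le\frac45$. Hence $t=T-6+o(1)$.

Now let $F(X)=0$. Then $\tilde\nu_2=-w\tilde\nu_1/(1-w)$, and near $X$ we have $w=w_0+(\frac34-w_0)\sigma_2$. The derivative $\sigma'$ is bounded below where $\frac14\le\sigma\le\frac45$. Using (4.3) and $\nabla f_1=\tilde\nu_1/E_1$, we obtain

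$$d\cdot DF\,d\le-\tfrac12\kappa|d|^2+n^C|d|\,|\tilde\nu_1\cdot d|-\frac c{K\eta'}(\tilde\nu_1\cdot d)^2,$$

with $c$ and $C$ independent of $\eta'$. For $\eta'$ a sufficiently high power of $1/n$ this form is negative definite. So every zero of $-F$ is regular and has index one.

On the boundary of $\Sigma$ we have $F\cdot X<0$ by (4.1). So $-F$ has degree one, and there is exactly one zero. In the region $|t_1-(T-6)|<\frac14$, which contains it, $F$ involves no key other than $k_{T-6}$. □

**Theorem 4.5.** There are constants $c,C>0$ such that for every sufficiently large $n$ there is a family of economies in $\mathcal E(n,2,n^C)$ with the following properties.

(i) The utilities are concave, the excess demands are smooth, $z_i(x)>0$ when $x_i=0$, and the equilibrium is unique.

(ii) Let a randomized algorithm evaluate $z$, with any number of its derivatives, at no more than $\exp(cn^{1/3})$ points. Then on some economy of the family it returns an $n^{-C}$-equilibrium with probability at most $e^{-n/40}$.

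(iii) There is a fixed price vector at which the excess demand of either consumer determines the equilibrium within the family.

*Proof.* Part (i) follows from lemmas 4.3 and 4.4.

For (ii), let $j\ge7$ and suppose that $X$ points at no key with index above $j$. There are two cases.

- If $t_1(X)\le j+1$, then near $X$ the function $F$ involves only $k_0,\dots,k_{j+1}$.
- If $t_1(X)>j+1$, then $G(X)$ involves only keys with index above $j$. So $\sigma_0=\sigma_1=0$ near $X$. There $F=w_0\nu_1+(1-w_0)\nu_2$, which involves no key at all.

The function $t_1$ does not depend on the keys. So these two cases define a rule for answering a query which uses only $k_0,\dots,k_{j+1}$.

Draw the keys independently and uniformly. Run the algorithm for at most $T/2$ queries, answering its $q$-th query by this rule with $j=q+6$. Regard its output as one further query. The $q$-th query is then independent of all keys with index above $q+6$. By the standard bound on spherical caps, it points at a given one of them with probability at most $e^{-D/8}$.

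With probability at least $1-(T+1)^2e^{-D/8}\ge1-e^{-n/40}$, no query points at such a key. In that case all answers are the true ones, and the output points at no key with index at least $T-8$. By lemma 4.4 it is not an $\varepsilon$-equilibrium. Averaging over the keys gives (ii).

For (iii), take $X=\Gamma(T-6)$. Here $a_1(X,T-6)=9\ln n$, so (4.2) and the bounds on $E_1$ give $|t_1-(T-6)|\le10(\ln n)/K$. Hence $\chi_2=1$ and $G=k_{T-6}$, while $y=0$. The $Y$-components of $F_1$ and $F_2$ are therefore a positive and a negative multiple of $k_{T-6}$. By lemma 4.4, this key determines the equilibrium. □

Theorems 3.6 and 4.5 concern the same class of economies. For each fixed $H\ge2$ and each sufficiently large fixed $C$, the number of aggregate evaluations needed for an $n^{-C}$-equilibrium on $\mathcal E(n,H,n^C)$ lies between $\exp(\Omega(n^{1/3}))$ and $\exp(O(\sqrt n\log^2n))$.

## Appendix

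That the size of a consumer's trade can be prescribed independently of its direction is an idea of Debreu (1974); see also Geanakoplos (1984). The utility function below has the form used by Afriat (1967). Gradients are taken in $P^n$, and the constants in this appendix may depend on all the data.

**Lemma A.1.** Let $\Psi(x,t)$ be smooth on $S^n\times R$ and uniformly strongly convex in $x$, with $\partial_t\Psi>0$. Let $f$ and $w>0$ be smooth functions on $S^n$ with $\Psi(x,f(x))=0$. Put

$$F(x)=-w(x)\nabla_x\Psi(x,f(x)),\qquad z(x)=F(x)-(x\cdot F(x))\,e,$$

and suppose that $\omega+z(x)\ge0$ for all $x$. Then there is a continuous concave utility function, strictly increasing when all its arguments increase, for which $\omega+z(x)$ is an optimal bundle at every $x\in S^n$. It is the only optimal bundle when all prices are positive.

*Proof.* Let $E(x)=\partial_t\Psi(x,f(x))$. For $x,y\in S^n$ write $\Delta=f(y)-f(x)$ and $R=y\cdot z(x)/(w(y)E(y))$. Strong convexity gives

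$$\frac{y\cdot z(x)}{w(x)}\ge c|y-x|^2-\Psi(y,f(x))=c|y-x|^2+\int_{f(x)}^{f(y)}\partial_t\Psi(y,t)\,dt.$$

The integral is $E(y)\Delta+O(\Delta^2)$, and $w(x)/w(y)=1+O(|y-x|)$. By compactness and completion of the square, there is a $C$ such that

$$R\ge\Delta-C\Delta^2\quad\text{always},\qquad R\ge\Delta/C\quad\text{if }\Delta\ge0.$$

For $M$ large enough this implies

$$(1-e^{-M\Delta})/M\le R.\tag{A.1}$$

There are three cases.

- If $M\Delta\le1$, the left side is at most $\Delta-M\Delta^2/3$.
- If $1/M\le\Delta\le1/(3C)$, it is at most $2\Delta/3\le\Delta-C\Delta^2$.
- If $\Delta\ge1/(3C)$, it is at most $1/M\le\Delta/C$.

For a bundle $q\ge0$ define

$$U(q)=\min_{y\in S^n}e^{Mf(y)}\Big(\frac{M\,y\cdot(q-\omega)}{w(y)E(y)}-1\Big).$$

This function is continuous, concave, and increasing in the required sense. If $q$ is affordable at $x$, the choice $y=x$ gives $U(q)\le-e^{Mf(x)}$. By (A.1), $U(\omega+z(x))\ge-e^{Mf(x)}$. So $\omega+z(x)$ is optimal.

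Finally, let $x$ be interior and let $q$ be any optimal bundle. Then $x\cdot(q-\omega)=0$ and the minimum is attained at $y=x$. The first order condition reads $\Pi(q-\omega)=w(x)E(x)\nabla f(x)=F(x)$. Together with the budget equality this gives $q=\omega+z(x)$. □
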